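\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Sample Size of Perfect Classification for Gaussian Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the Delaigle--Hall condition, two Gaussian populations of curves can be separated without error if their laws are known. We ask how many training curves are needed when the laws are unknown. First, consider any label-symmetric family of Gaussian problems whose Cameron--Martin spaces share a countable dense subset. We prove that finitely many training curves give exactly zero error if and only if an error-free two-sample test exists. The two sample sizes correspond exactly for a known common covariance, within one curve per class for an unknown common covariance, and within a factor of two in general. Second, for a known common covariance and an arbitrary class of means, the minimax error with $n$ curves per class is exponentially small if and only if tests of level $\exp(-cn^2)$ can have power one half. Third, for a known common covariance and a mean difference drawn from a centered log-concave law under which the Delaigle--Hall condition holds, the optimal rate is never exponential. Either one curve per class gives zero error, or the error is subexponential, and we find its exponent including the leading constant.
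\end{abstract}

\maketitle

\section{Introduction}

Curves can be easier to classify than vectors. Delaigle and Hall (2012) showed that the Bayes error of a Gaussian functional classification problem vanishes when a series built from the mean difference and the covariance diverges. Berrendero, Cuevas and Torrecilla (2018) explained this \emph{perfect classification} by the mutual singularity of the two class laws.

The Bayes classifier is unknown in practice, so the value of the phenomenon depends on the training sample it requires. General nonparametric rates for functional data are logarithmic (Meister, 2016). The faster Gaussian rates of Gadat, Gerchinovitz and Marteau (2020) and Wang, Shang, Cao and Liu (2021) concern problems with positive Bayes error. Wakayama and Imaizumi (2024) posed the sample size question in the perfect regime. They state an exponential rate for a kernel classifier under the Delaigle--Hall condition, a small ball condition and an entropy condition. As they point out, the last condition excludes Gaussian processes, the standard setting of perfect classification. We treat that setting by different methods and obtain three results.

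The first concerns the strongest form of the question: when is the error \emph{exactly zero} at a finite sample size? We allow any label-symmetric family of Gaussian problems whose Cameron--Martin spaces share a countable dense subset. Means and covariances may all be unknown. Let $n_C$ and $n_T$ be the least numbers of curves per class needed for error-free classification and for error-free two-sample testing. We prove that
\[
n_T-1\le n_C\le 2n_T,
\]
and that $n_C\le n_T$ when the two classes share a covariance. When that covariance is known, the correspondence is exact. Moreover, if $n\ge2$, countably many classifiers, each perfect on its own subfamily, can be merged into one without any additional curve.

The second result characterizes fast convergence for a known common covariance and an arbitrary class of mean functions. Up to constants and a doubling of $n$, the error exponent of classification is $1/n$ times that of testing. In particular, exponential convergence is equivalent to testing at level $\exp(-cn^2)$.

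The third result computes the exponent, again for a known common covariance, when the mean difference is drawn from a centered log-concave law. Let $A$ be the covariance of its standardized scores. The Delaigle--Hall condition says that $A$ is not of trace class. If $A$ is not even Hilbert--Schmidt, one curve per class gives zero error. Otherwise the optimal error is, in probability,
\[
\exp\{-(\tfrac12+o(1))\,q(2n)\},\qquad q(t)\asymp\sum_j\min(\lambda_j,t\lambda_j^2)=o(t),
\]
where $\lambda_j$ are the eigenvalues of $A$ and $q$ is defined in \eqref{eq:q}. The scores may be dependent.

Several parts of this picture have antecedents. Classifiers are used to build two-sample tests by Kim, Ramdas, Singh and Wasserman (2021) and Gerber, Han and Polyanskiy (2023). Classification and detection boundaries are related for sparse vectors by Ingster, Pouet and Tsybakov (2009), and for several nonparametric classes by Gerber and Polyanskiy (2024). Those comparisons rest on solving both problems for a specific class. Our main step converts an \emph{arbitrary} test into a classifier. Classification from a fixed number of high-dimensional vectors goes back at least to Hall, Marron and Neeman (2005). For a Gaussian prior, the Hilbert--Schmidt threshold reflects the Feldman--H\'ajek theorem, and the exponent is the analogue of the finite-dimensional ones of Ndaoud (2022) and Minsker, Ndaoud and Shen (2021). For general log-concave laws we prove an anisotropic counterpart of an estimate of Guan (2024), using the third-moment bound of Letwin (2026).

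Section \ref{sec:pre} gives the setting, Section \ref{sec:main} the results and an overview of their proofs, and Section \ref{sec:ex} examples. Section \ref{sec:con} concludes. Full proofs are in the appendices.

\subsection{Notation}
$\HH$ is a separable infinite-dimensional Hilbert space, such as $L^2[0,1]$, and $\Phi$ is the standard normal distribution function. We write $\gamma$ for the standard Gaussian product measure on $\R^\N$, and $Z,Z'$ for independent standard Gaussian vectors or sequences. The Euclidean or $\ell^2$ norm is $\|\cdot\|$, and the Hilbert--Schmidt norm is $\|\cdot\|_\HS$. Constants $c,C>0$ in the theorems and their proofs are universal.

\section{Preliminary}\label{sec:pre}

\subsection{Problem Setting}
A \emph{problem} is a pair $(P_+,P_-)$ of Gaussian measures on $\HH$, and a \emph{model} $\mP$ is a set of problems. We observe $n\ge1$ training curves from each of $P_+$ and $P_-$, and a new curve $X_0\sim P_Y$, where $Y$ is uniform on $\{-1,1\}$. All curves are independent.

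A \emph{classifier of size $n$} is a Borel rule $g$, possibly randomized, that predicts $Y$ from these $2n+1$ curves. Its error $R(g)$ is the probability of a wrong prediction, averaged also over the training curves. It is \emph{perfect} on $\mP$ if $R(g)=0$ for every problem in $\mP$. Let $n_C(\mP)\in\N\cup\{\infty\}$ be the least size of a perfect classifier.

For a fixed strictly positive covariance operator $\Sigma$ and a set $M\subset\HH$, the model with \emph{known covariance} is
\[
\mP(\Sigma,M)=\{(N(m+\mu,\Sigma),\,N(m-\mu,\Sigma)):m\in\HH,\ \mu\in M\}.
\]

\subsection{Two-Sample Test}
A test with sample sizes $(k,l)$ receives two independent samples of curves. Under the alternative, they come from $P_+$ and $P_-$ for some problem in $\mP$. Under the null hypothesis, both come from one Gaussian law, whose mean is arbitrary and whose covariance is any covariance occurring in $\mP$. The \emph{level} of a test is the supremum of its rejection probability under the null hypothesis. Its \emph{power} is the infimum of that probability under the alternative.

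A test is \emph{perfect} if it has level zero and power one. Let $n_T(\mP)$ be the least $n$ for which a perfect test with sample sizes $(n,n)$ exists. Perfect tests and classifiers can be taken nonrandomized, by rounding.

\section{Main Results on Sample Size and Convergence}\label{sec:main}

\subsection{Conditions}
Let $(\theta_j,\phi_j)$ be the eigenpairs of $\Sigma$, and let
\[
a_j=\langle\mu,\phi_j\rangle/\sqrt{\theta_j}
\]
be the standardized scores of $\mu$. For a problem in $\mP(\Sigma,M)$, the \emph{Delaigle--Hall condition} is $\sum_ja_j^2=\infty$. It says that $\mu$ lies outside the Cameron--Martin space $\Sigma^{1/2}\HH$, whose norm is $\|\Sigma^{-1/2}\cdot\|_{\HH}$.

For general models we use the following condition.

\begin{assumption}[Regular Model]\label{as:reg}
If $(P_+,P_-)\in\mP$, then $(P_-,P_+)\in\mP$. Moreover, there is a countable set $\Gamma\subset\HH$ that is a dense subset of the Cameron--Martin space of every measure occurring in $\mP$.
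\end{assumption}

The second part does not restrict the means, and it is automatic for a known covariance. It also holds, with $\Gamma$ the polynomials with rational coefficients, if each Cameron--Martin space is a Sobolev space $H^s([0,1]^p)$ with an equivalent norm. The order $s$, the eigenvalues and the eigenfunctions may then be unknown and may differ between the classes.

\subsection{Sample Size for Zero Error}

\begin{theorem}\label{thm:zero}
Suppose that Assumption \ref{as:reg} holds, and let $n\ge1$.
\begin{enumerate}
\item[(a)] If there is a perfect classifier of size $n$, there is a perfect test with sample sizes $(n+1,n)$.
\item[(b)] If there is a perfect test with sample sizes $(n,n)$, there is a perfect classifier of size $2n$. Size $n$ suffices if the two covariances agree within each problem.
\item[(c)] If $\mP=\mP(\Sigma,M)$, there is a perfect classifier of size $n$ if and only if there is a perfect test with sample sizes $(n+1,n)$.
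\item[(d)] Let $n\ge2$ and $\mP=\bigcup_{k\ge1}\mP_k$, where each $\mP_k$ is closed under exchanging the labels. If $n_C(\mP_k)\le n$ for every $k$, then $n_C(\mP)\le n$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the bounds on $n_C$ stated in the introduction. Example \ref{ex:levy} uses (c) to show that every positive integer occurs as $n_C$.

\begin{remark}[Adaptation]
Fix $\Gamma$, $n\ge2$ and any countable list of classifiers of size $n$, for example over bases and tuning parameters. By (d), a single classifier of size $n$ has zero error at every problem that is regular for $\Gamma$ and at which some member of the list has zero error for both orders of the labels. No validation sample is needed.
\end{remark}

\subsection{Convergence Result}
For the model $\mP(\Sigma,M)$, let $R_n^*=\inf_g\sup_{m,\mu}R(g)$, the infimum being over classifiers of size $n$. Let $\alpha_n$ be the infimum of the levels of tests with sample sizes $(n,n)$ and power at least $1/2$.

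\begin{theorem}\label{thm:rate}
For every strictly positive covariance $\Sigma$, every nonempty $M\subset\HH$ and every $n\ge1$,
\[
R_{2n}^*\le C\alpha_n^{\,c/n}\qquad\text{and}\qquad \alpha_{2n}\le(CR_n^*)^{n}.
\]
Consequently, for every $\kappa>0$,
\[
\liminf_{n\to\infty}\frac{-\log R_n^*}{n^{\kappa}}>0
\quad\Longleftrightarrow\quad
\liminf_{n\to\infty}\frac{-\log\alpha_n}{n^{1+\kappa}}>0 .
\]
\end{theorem}

The case $\kappa=1$ is a necessary and sufficient condition for exponential convergence of the minimax error. No entropy, convexity or smoothness condition is placed on $M$.

\subsection{Exact Exponent under Log-Concavity}
Keep $\Sigma$ known, fix any $m$, and write $R(g,\mu)$ for the error at $\mu$. Let $\pi$ be a Borel probability measure on $\HH$ whose finite-dimensional marginals are centered and log-concave. Centered Gaussian processes and series with independent centered uniform or Laplace coefficients are examples, but independence is not required.

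For $\mu\sim\pi$, put $A_{ij}=E[a_ia_j]$ and $a^{(d)}=(a_1,\dots,a_d)$, and define
\begin{equation}\label{eq:q}
q_d(t)=E\big\|E[a^{(d)}\mid\sqrt t\,a^{(d)}+Z]\big\|^2,\qquad q(t)=\sup_dq_d(t).
\end{equation}
Thus $q(2n)$ is the expected Delaigle--Hall series of the posterior mean after $n$ curves per class. The Delaigle--Hall condition holds $\pi$-almost surely if and only if $\sum_jA_{jj}=\infty$; see \eqref{eq:cw}.

\begin{theorem}\label{thm:lc}
Let $\pi$ be centered and log-concave, with $\sum_jA_{jj}=\infty$.
\begin{enumerate}
\item[(a)] If $\sum_{i,j}A_{ij}^2=\infty$, some classifier of size one has zero error for $\pi$-almost every $\mu$.
\item[(b)] If $\sum_{i,j}A_{ij}^2<\infty$, let $\lambda_j$ be the eigenvalues of $A$ on $\ell^2$. Then, for all $t>0$,
\begin{equation}\label{eq:qbound}
\sum_j\frac{t\lambda_j^2}{1+t\lambda_j}\le q(t)\le66\sum_j\frac{t\lambda_j^2}{1+t\lambda_j}.
\end{equation}
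There are classifiers $\hat g_n$ of size $n$, with affine decision functions, such that for every $\varepsilon>0$,
\begin{equation}\label{eq:up}
\pi\{\mu:R(\hat g_n,\mu)\le e^{-(1-\varepsilon)q(2n)/2}\}\to1 .
\end{equation}
Every sequence of classifiers $g_n$ of size $n$ satisfies, for every $\varepsilon>0$,
\begin{equation}\label{eq:low}
\pi\{\mu:R(g_n,\mu)\le e^{-(1+\varepsilon)q(2n)/2}\}\to0 .
\end{equation}
In particular, $\limsup_nn^{-1}\log R(g_n,\mu)=0$ for $\pi$-almost every $\mu$.
\end{enumerate}
The classifiers in (a) and \eqref{eq:up} use $\Sigma$ and $\pi$, but not $m$.
\end{theorem}

In this setting, therefore, exponential convergence on any set of positive $\pi$-measure implies that one curve per class already gives zero error almost surely.

\subsection{Proof Overview}

\textbf{Step (i): Rotation of the sample.}
Each value of $Y$ makes the data invariant under a group of rotations that mix the curves. The two groups generate all rotations preserving the grand mean. By a zero--one law, a suitable version of a perfect test is almost surely constant on each rotated sample. Along a path of rotations from the alternative to the null hypothesis, this constant must change. The group in which it changes reveals $Y$. This is a hybrid argument in the sense of Goldwasser and Micali (1984).

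\textbf{Step (ii): Ranking the rejection region.}
Placing $X_0$ in either class gives two two-sample statistics. With a known covariance, the incorrect one is an Ornstein--Uhlenbeck perturbation of the correct one. Hypercontractivity lets us rank the points of any small rejection region so that such a perturbation nearly always lowers the rank. The construction adapts two devices from graph theory, bootstrap closure and degeneracy ordering.

\textbf{Step (iii): Posterior analysis.}
For Theorem \ref{thm:lc}, we control the posterior covariance by stochastic localization. For the lower bound, we rotate one label continuously into the other and bound the speed at which any classifier can respond.

\section{Examples}\label{sec:ex}

We use the reduction to standardized statistics given in Appendix \ref{app:red}.

\begin{example}[Every Sample Size Occurs]\label{ex:levy}
Let the noise be Brownian motion on $[0,1]$. For $b>0$, let $M_b$ consist of the continuous functions $\mu$ with $\mu(0)=0$ and
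\[
L(\mu):=\limsup_{h\downarrow0}\sup_s\frac{|\mu(s+h)-\mu(s)|}{\sqrt{2h\log(1/h)}}\ge b .
\]
Cameron--Martin functions have $L=0$, so the Delaigle--Hall condition holds throughout $M_b$. We claim that
\[
n_C=\min\{n\ge1:t_nb^2>1\},\qquad t_n=\frac{4n(n+1)}{2n+1}.
\]

By Theorem \ref{thm:zero}(c), the issue is whether $S=\sqrt{t_n}\,\mu+W$ can be distinguished perfectly from a Brownian motion $W$. L\'evy's modulus theorem gives $L(W)=1$ almost surely. Along deterministic intervals realizing $L(\mu)$, the normalized increments of $W$ tend to zero in probability. Hence $L(S)\ge\sqrt{t_n}\,b$ almost surely, and a perfect test exists if $t_nb^2>1$.

Suppose that $t_nb^2\le1$. Cut $(2^{-l},2^{1-l}]$ into $d_l$ cells of length $h_l$, and choose one cell uniformly, independently for each $l\ge1$. Let $\sqrt{t_n}\,\mu$ have slope $s_lh_l^{-1/2}$ on the chosen cell, where $s_l=\sqrt{2\log d_l}-(\log d_l)^{1/4}$, and slope zero elsewhere. If $d_l$ grows quickly, $\mu$ is continuous and $L(\mu)\ge t_n^{-1/2}\ge b$. The likelihood ratio of the increments on the $l$th interval is
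\[
d_l^{-1}\sum_{i\le d_l}\exp(s_lZ_i-s_l^2/2).
\]
It tends to $1$ in $L^1$ as $d_l\to\infty$ (D\"umbgen and Spokoiny, 2001, Lemma 6.2). By independence, we can choose $(d_l)$ so that the mixture law of $S$ is within total variation $1/2$ of Wiener measure. No perfect test exists. \qed
\end{example}

\begin{example}[An Exactly Exponential Rate]
Split $\N$ into blocks of lengths $2^l$, $l\ge1$. Let $M$ consist of the means whose standardized scores have exactly one nonzero entry, equal to $\pm1$, in each block. A test observes $U=\sqrt{2n}\,a+Z$.

The sum over $l\le n$ of the block maxima of $|U_j|$ exceeds $\sqrt2\,n^{3/2}$ with probability at least $1/2$. This sum is $\sqrt n$-Lipschitz, and its null mean is at most $n^{3/2}$ for large $n$. Hence $\alpha_n\le e^{-cn^2}$ for large $n$.

With uniform positions and signs, the likelihood ratio has second moment
\[
\prod_l\{1+2^{-l}(\cosh(2n)-1)\}\le e^{Cn^2}.
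\]
The Cauchy--Schwarz inequality gives $\alpha_n\ge e^{-Cn^2}/4$. Theorem \ref{thm:rate} now yields $-\log R_n^*\asymp n$. \qed
\end{example}

\begin{example}[Polynomial Decay]
Let $\theta_j\asymp j^{-\alpha}$ with $\alpha>1$. Let $\pi$ be centered and log-concave, with uncorrelated coefficients $\langle\mu,\phi_j\rangle$ of standard deviation $\asymp j^{-\beta}$, where $\beta>1/2$. Put $\nu=2\beta-\alpha$. The Delaigle--Hall condition is $\nu\le1$, and Theorem \ref{thm:lc} divides this range into three parts:
\begin{itemize}
\item if $\nu\le1/2$, one curve per class gives zero error;
\item if $1/2<\nu<1$, the optimal exponent has order $n^{(1-\nu)/\nu}$;
\item if $\nu=1$, it has order $\log n$.
\end{itemize}
The decay rates $\alpha=2$ and $\beta=1.3,\,1.4$, used with fixed and truncated coefficients in the experiments of Wakayama and Imaizumi (2024), correspond here to exponents of order $n^{2/3}$ and $n^{1/4}$. \qed
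\end{example}

\section{Conclusion and Discussion}\label{sec:con}

The Delaigle--Hall condition decides whether two known Gaussian laws can be separated. In the models above, the cost of learning the separation is decided by how well a difference between the classes can be detected. This gives the sample size for zero error and, for a known covariance, a criterion for exponential convergence. Under a log-concave law on the mean, exponential convergence occurs only when zero error is already attainable.

All our results assume completely observed curves. The classifiers behind Theorems \ref{thm:zero} and \ref{thm:rate} are Borel constructions, and we make no claim about their computational cost. We do not know whether the factor two in Theorem \ref{thm:zero}(b) is necessary. Theorems \ref{thm:rate} and \ref{thm:lc} assume a known covariance, although their lower bounds on the error remain valid when it is unknown.

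\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.} 113.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised classification with separation condition. \emph{Bernoulli} 26.

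Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory} 70.

Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. \emph{J. Comput. System Sci.} 28.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67.

Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. \emph{Phil. Trans. R. Soc. A} 367.

Kim, I., Ramdas, A., Singh, A. and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. \emph{Ann. Statist.} 49.

Klartag, B. and Lehec, J. (2022). Bourgain's slicing problem and KLS isoperimetry up to polylog. \emph{Geom. Funct. Anal.} 32.

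Lee, Y. T. and Vempala, S. (2024). Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. \emph{Ann. of Math.} 199.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22.

Minsker, S., Ndaoud, M. and Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.

Wakayama, T. and Imaizumi, M. (2024). Fast convergence on perfect classification for functional data. \emph{Statist. Sinica} 34, 1801--1819. arXiv:2104.02978.

Wang, S., Shang, Z., Cao, G. and Liu, J. S. (2021). Optimal classification for functional data. arXiv:2103.00569.
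\par}

\appendix

\section{Proof for General Gaussian Models}

Let $N=2n+1$. Write the data as $D\in\HH^N$, with index $0$ for the new curve and index sets $I_+,I_-$ for the training curves. Matrices of order $N$ act on $D$ by forming linear combinations of curves. For a subspace $W\subset\R^N$, let $\mO(W)$ be the group of orthogonal maps fixing $W^\perp$ pointwise. Put
\[
V=\Big\{v\in\R^N:\sum_iv_i=0\Big\},\qquad V_y=\{v\in V:v_i=0\text{ for }i\in I_{-y}\}.
\]
Given $Y=y$, the curves indexed by $I_y\cup\{0\}$ are independent copies of one Gaussian element. The law of $D$ is therefore invariant under $\mO(V_y)$.

\begin{lemma}\label{lem:group}
If $n\ge2$, the groups $\mO(V_+)$ and $\mO(V_-)$ generate $\mO(V)$.
\end{lemma}

\begin{proof}
Let $\dim W\ge2$, and let $v$ be neither in $W$ nor orthogonal to it. We first show that the group $G$ generated by $\mO(W)$ and the reflection $r_v$ along $v$ is $\mO(W')$, where $W'=W+\R v$.

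Let $w$ be a unit normal to $W$ in $W'$. The group $G$ contains the full stabilizer in $\mO(W')$ of $w$, and hence of every point of the orbit $Gw$. This orbit contains $w'=r_vw\ne\pm w$. Since $\dim W'\ge3$, the stabilizer of $w'$ moves $w$ over a connected sphere of positive radius. So $Gw$ contains points at every sufficiently small angle from $w$. Applying the stabilizer of $w$, we see that it contains a cap around $w$. It then contains a cap of the same radius around each of its points, and is the whole unit sphere of $W'$. A transitive subgroup containing a full stabilizer is the whole group.

Now start from $W=V_+$ and add the vectors $e_0-e_j\in V_-$, $j\in I_-$, one at a time. None is orthogonal to $V_+$, and together with $V_+$ they span $V$.
\end{proof}

Replace $\Gamma$ by its rational span. For a Borel map $T:\HH^N\to\{0,1\}$, define the $\Gamma^N$-invariant Borel map
\[
T^*(x)=\inf_{h\in\Gamma^N}T(x+h).
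\]
Consider a Gaussian law on $\HH^N$ whose Cameron--Martin space contains $\Gamma^N$ as a dense subset. It has two properties.
\begin{enumerate}
\item[(i)] If $T$ is almost surely constant, then $T^*=T$ almost surely. This follows from the Cameron--Martin theorem and the countability of $\Gamma$.
\item[(ii)] $T^*$ is always almost surely constant. Indeed, the measure of $\{T^*=1\}+h$ is continuous in the Cameron--Martin vector $h$, and so is constant in $h$. A set whose measure is unchanged by all such shifts has measure zero or one (Bogachev, 1998, Section 2.5).
\end{enumerate}

For every problem in $\mP$, every label $y$ and every $O\in\mO(V)$, the law of $OD$ given $Y=y$ is of this kind. To see this, note that the real span of $\Gamma^N$ is $O$-invariant and dense in the Cameron--Martin space of $D$. It is thus dense in that of $OD$, and real coefficients can be approximated by rational ones.

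\begin{lemma}\label{lem:hybrid}
Let $n\ge2$. Let $T_k:\HH^N\to\{0,1\}$ be Borel and $O_k\in\mO(V)$, for $k\ge1$. Suppose that for every problem in $\mP$ there is a $k$ such that, given $Y=1$,
\[
T_k(D)=1\quad\text{and}\quad T_k(O_kD)=0\qquad\text{almost surely}.
\]
Then there is a perfect classifier of size $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:group}, write $O_k=h_{k,1}\cdots h_{k,L_k}$ with factors in $\mO(V_+)\cup\mO(V_-)$. Set $O_{k,i}=h_{k,1}\cdots h_{k,i}$, with $O_{k,0}$ the identity. Predict $+1$ exactly when
\[
T_k^*(O_{k,i}D)\ne T_k^*(O_{k,i-1}D)\quad\text{for some $k,i$ with }h_{k,i}\in\mO(V_-).
\]

Fix a problem. Given $Y=y$, the two arguments in this display have the same law whenever $h_{k,i}\in\mO(V_y)$. By (ii), the two values then agree almost surely. In particular, the prediction is almost surely correct when $Y=-1$.

When $Y=1$, take $k$ as in the hypothesis. By (i) and (ii), the almost sure values of $T_k^*(O_{k,i}D)$ start at $1$ and end at $0$. They do not change at a factor in $\mO(V_+)$, so they change at a factor in $\mO(V_-)$. The prediction is again correct.
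\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}(a), (b) and (d)]
Let $J\in\mO(V)$ be the permutation exchanging the two training samples. Let $g$ be perfect on a model closed under exchanging labels, and put $T=\one\{g=1\}$. Given $Y=1$, we have $T(D)=1$ almost surely. Also $T(JD)=0$ almost surely, because $JD$ is a data set for the exchanged problem with label $-1$. Lemma \ref{lem:hybrid} now proves (d).

For (a), use one curve of the larger sample as $X_0$, and reject when $T^*(D)\ne T^*(JD)$. The power is one by (i). Under the null hypothesis $D$ and $JD$ have the same law, so the level is zero by (ii).

For (b), first take $2n$ training curves per class, and let $T$ apply the perfect test to $n$ curves from each class. A permutation replaces the tested negative curves by the unused positive ones, after which the test accepts almost surely. Lemma \ref{lem:hybrid} applies with $2n$ in place of $n$.

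Finally, suppose that the two covariances agree, and take $n$ training curves per class. If $n=1$, test $X_0$ against the negative training curve. If $n\ge2$, let $T$ apply the test to the training curves. Given $Y=1$, we have $D_i=m+y_i\mu+\xi_i$, where $y$ is the vector of labels and the $\xi_i$ are independent $N(0,\Sigma)$. Choose $O\in\mO(V)$ mapping the projection of $y$ onto $V$ to a multiple of the projection of $e_0$. This choice does not depend on the problem. The vector $Oy$ is constant away from index $0$, so the training curves of $OD$ satisfy the null hypothesis. Thus $T(D)=1$ and $T(OD)=0$ almost surely, and Lemma \ref{lem:hybrid} applies.
\end{proof}

\section{Proof for Known Covariance}

\subsection{Reduction}\label{app:red}
Identify each curve with its standardized scores, so that the noise has law $\gamma$. Let $\bar X_\pm$ be the training means, and put $\sigma^2=2n/(2n+1)$. The statistics
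\begin{align*}
U&=\sqrt{n/2}\,(\bar X_+-\bar X_-)=\sqrt{2n}\,a+Z,\\
V&=\sigma\{X_0-(\bar X_++\bar X_-)/2\}=Y\sigma a+Z'
\end{align*}
do not involve $m$.

Given any classifier or test, translate all its $N$ input curves so that their grand mean becomes an independent $N(0,\Sigma/N)$ element. Given the labels, the grand mean is independent of the contrasts. The translated data therefore follow the same hypothesis with the same $\mu$ and another $m$. All contrasts orthogonal to those just displayed are pure noise and can be averaged out.

A classifier thus reduces to a function $g(U,V)\in[0,1]$, the probability of predicting $+1$. Its worst-case error under each label does not increase, so its worst-case overall error at most doubles. Similarly, a test with sample sizes $(k,l)$ reduces, with no loss in level or power, to a function of $\sqrt{4kl/(k+l)}\,a+Z$.

Put $t_n=2n+\sigma^2=4n(n+1)/(2n+1)$, and define $S_y=(\sqrt{2n}\,U+y\sigma V)/\sqrt{t_n}$. Computing means and covariances shows that, given $Y=y$, we may write
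\begin{equation}\label{eq:ou}
S_y=\sqrt{t_n}\,a+Z,\qquad S_{-y}=\rho S_y+\sqrt{1-\rho^2}\,Z',\qquad\rho=\frac n{n+1},
\end{equation}
with new independent standard Gaussian sequences $Z,Z'$.

\subsection{From a Test to a Classifier}

\begin{proposition}\label{prop:rank}
Let $\alpha>0$, and let $\mE\subset\R^\N$ be Borel with $\gamma(\mE)\le\alpha$. There is a classifier $g$ of size $n$ such that, for all $m$ and $\mu$,
\[
R(g)\le\Pr(\sqrt{t_n}\,a+Z\notin\mE)+4(2\alpha)^{1/(2n+1)}.
\]
\end{proposition}

\begin{proof}
Let $Q(x,B)=\Pr(\rho x+\sqrt{1-\rho^2}Z\in B)$ and $\delta=2(2\alpha)^{1/(2n+1)}$. Take $p=1+\rho$ and $p'=1+1/\rho\ge2$. Nelson's (1973) hypercontractive inequality gives $\|Q(\cdot,B)\|_{L^{p'}(\gamma)}\le\gamma(B)^{1/p}$. Since $1/p-1/p'=1/(2n+1)$, Markov's inequality yields
\begin{equation}\label{eq:sse}
\gamma\{x:Q(x,B)>\delta\}\le\gamma(B)/4\qquad\text{whenever }\gamma(B)\le2\alpha .
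\end{equation}

By outer regularity, $\mE$ lies in an open set of measure at most $3\alpha/2$. Write that set as an increasing union of sets $C_k$, $k\ge1$, where $C_k$ depends only on the first $k$ coordinates.

\emph{Closure.} Define
\[
K_k^0=C_k,\qquad K_k^{j+1}=C_k\cup\{x:Q(x,K_k^j)>\delta\},\qquad K_k=\bigcup_jK_k^j,
\]
and $K_0=\emptyset$. The sets $K_k^j$ increase in both indices. By induction and \eqref{eq:sse}, they have measure at most $2\alpha$. By monotone convergence,
\begin{equation}\label{eq:closed}
x\notin K_k\quad\Longrightarrow\quad Q(x,K_k)\le\delta .
\end{equation}

\emph{Peeling.} Define
\[
L_k^0=K_k,\qquad L_k^{j+1}=L_k^j\cap\{x:Q(x,L_k^j)>\delta\}.
\]
By \eqref{eq:sse}, the set $L=\bigcap_jL_k^j$ is $\gamma$-null. It depends on finitely many coordinates, so $Q(x,L)=0$ for every $x$. A point of $L$ would have $Q(x,L)\ge\delta$. Hence $L$ is empty.

\emph{Ranking.} Let $k(x)$ be the first $k$ with $x\in K_k$, or $\infty$ if there is none. When $k(x)$ is finite, let $j(x)$ be the last $j$ with $x\in L_{k(x)}^j$. Write $x\succ x'$ if $k(x)<k(x')$, or if $k(x)=k(x')<\infty$ and $j(x)>j(x')$. This is an asymmetric Borel relation.

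For $x\in\mE$, the index $k(x)$ is finite, and $x\succ x'$ unless
\[
x'\in K_{k(x)-1}\cup L_{k(x)}^{j(x)} .
\]
This union has $Q(x,\cdot)$-measure at most $2\delta$, by \eqref{eq:closed} and the definition of $j(x)$. Predict $+1$ exactly when $S_+\succ S_-$. The prediction is correct whenever $S_Y\succ S_{-Y}$, so \eqref{eq:ou} proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}(c)]
One direction is part (a). Conversely, a perfect test with sample sizes $(n+1,n)$ gives a $\gamma$-null Borel set $\mE$ that almost surely contains $\sqrt{t_n}\,a+Z$, for each $\mu\in M$. Proposition \ref{prop:rank} gives classifiers $g_k$ with $R(g_k)\le2^{-k}$ throughout the model. By the Borel--Cantelli lemma, $\limsup_kg_k$ is perfect.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{lemma}\label{lem:smooth}
Let $f:\R^\N\to[0,1]$ be Borel. For $s,\tau>0$, put $F(w)=Ef(w+sZ')$ and $W=w_0+\tau Z$. If $\Pr\{F(W)\ge\Phi(x)\}\ge\Phi(y)$, then for every $u>0$,
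\[
\Pr\{F(W)\ge\Phi(x-u)\}\ge\Phi(y+su/\tau).
\]
\end{lemma}

\begin{proof}
By the Cameron--Martin theorem and the Neyman--Pearson lemma, $F(w)\ge\Phi(x)$ implies $F(w+h)\ge\Phi(x-\|h\|/s)$ for $h\in\ell^2$. Apply the Gaussian isoperimetric inequality to the enlargement of $\{F\ge\Phi(x)\}$ by the $\ell^2$ ball of radius $su$.
\end{proof}

Applying the lemma to $1-f$ controls upper tails. We also use $e^{-z^2}\le\Phi(-z)\le e^{-z^2/2}$ for $z\ge2$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{First inequality.} Let $\alpha>\alpha_n$, and let $f$ be a reduced test with level at most $\alpha$ and power at least $1/2$. We may assume that $2\alpha=\Phi(-z)$ with $z\ge12$, since otherwise the bound is trivial for large $C$.

Put $\tau^2=2n/t_{2n}\le1/2$ and $s^2=1-\tau^2$. For $S=\sqrt{t_{2n}}\,a+Z$, let $W=\tau S$. With $F$ as in Lemma \ref{lem:smooth}, we have $EF(W)=Ef(\sqrt{2n}\,a+Z)$. Markov's inequality gives $\Pr\{F(W)\le\Phi(-z)\}\ge1/2$ when $a=0$. For $\mu\in M$, it gives $\Pr\{F(W)\ge1/4\}\ge1/3$, and both fractions exceed $\Phi(-1)$.

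By Lemma \ref{lem:smooth}, the region $\mE=\{S:F(\tau S)>\Phi(-z/2)\}$ has null probability at most $\Phi(-z/2)$. Under each alternative, its complement has probability at most $\Phi(3-z/2)$. Both numbers are at most $\Phi(-z/4)\le(2\alpha)^{1/32}=:\alpha'$. Proposition \ref{prop:rank} gives
\[
R_{2n}^*\le\alpha'+4(2\alpha')^{1/(4n+1)}\le C\alpha^{1/(160n)}.
\]
Let $\alpha\downarrow\alpha_n$.

\emph{Second inequality.} Let $r>2R_n^*$, and take a reduced classifier $g$ with error at most $r$ throughout the model. We may assume that $4r=\Phi(-z)$ with $z\ge2$.

Splitting samples of sizes $(2n,2n)$ gives independent copies $U,U'$ of $\sqrt{2n}\,a+Z$. Put $\tau^2=1/(2n+1)$, $s^2=1-\tau^2$ and $W=\tau U'$, so that $W$ has mean $\sigma a$. Define $F(w)=E[g(U,w+sZ')\mid U]$, and reject when
\[
F(W)\ge1-4r\quad\text{and}\quad F(-W)\le4r .
\]
Under the alternative, $E[1-F(W)+F(-W)]\le2r$. The power is therefore at least $1/2$.

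Under the null hypothesis, condition on $U$. Then $W$ is symmetric, and one of the events $\{F(W)\le1/2\}$ and $\{F(W)\ge1/2\}$ has probability at least $1/2$. Since $s/\tau=\sqrt{2n}$, Lemma \ref{lem:smooth} with $u\uparrow z$ shows that one of the two conditions for rejection has probability at most $\Phi(-\sqrt{2n}\,z)$. Hence
\[
\alpha_{2n}\le e^{-nz^2}\le(4r)^n .
\]
Let $r\downarrow2R_n^*$. The stated equivalence follows from the two inequalities, because $R_n^*$ and $\alpha_n$ are nonincreasing.
\end{proof}

\section{Proof of the Exact Exponent}

\subsection{Results on Log-Concave Measures}
We use four known facts about a log-concave vector $\xi\in\R^d$ with covariance $A$. If $A$ is singular, we work on the affine hull of the support.

First, if $\xi$ is centered and $A=I$, then for every unit vector $v$,
\begin{equation}\label{eq:third}
\big\|E[\langle\xi,v\rangle\,\xi\otimes\xi]\big\|_\HS^2\le8
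\end{equation}
(Letwin, 2026, Theorem 1.2 and the proof of Theorem 1.1).

Second, every $1$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:lv}
\Var f(\xi)\le C\|A\|_\HS
\end{equation}
(Lee and Vempala, 2024).

Third, every nonnegative quadratic polynomial $G$ with $EG(\xi)>0$ satisfies
\begin{equation}\label{eq:cw}
\Pr\{G(\xi)\le\varepsilon EG(\xi)\}\le C\sqrt\varepsilon\qquad(\varepsilon>0)
\end{equation}
(Carbery and Wright, 2001). Applied to $\|a^{(d)}\|^2$, this shows that $\sum_jA_{jj}=\infty$ forces $\|a\|=\infty$ almost surely. The converse is immediate.

Fourth, the posterior of $\xi$ given $S=\sqrt t\,\xi+Z$ is $t$-strongly log-concave. By the Brascamp--Lieb inequality, it and all its exponential tilts have covariance at most $I/t$. The Jacobian of $b(S)=E[\xi\mid S]$ is $\sqrt t$ times the posterior covariance. Therefore
\begin{equation}\label{eq:post}
b\text{ is }t^{-1/2}\text{-Lipschitz},\qquad E[e^{\langle v,\xi-b(S)\rangle}\mid S]\le e^{\|v\|^2/(2t)}\quad(v\in\R^d).
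\end{equation}

We also use an elementary consequence of Jensen's inequality. If $Ee^{uW}\le e^{u^2\Lambda^2/2}$ for all real $u$, and $0\le f\le1$ has mean $p>0$, then
\begin{equation}\label{eq:ent}
|E[fW]|\le\Lambda p\sqrt{2\log(1/p)}.
\end{equation}
Indeed, $\exp(uE[fW]/p)\le e^{u^2\Lambda^2/2}/p$, and one optimizes over $u$.

\subsection{Size of the Posterior Mean}

\begin{lemma}\label{lem:q}
Let $\xi\in\R^d$ be centered and log-concave, with covariance $A$ and eigenvalues $\lambda_j$. Then $q(t)=E\|E[\xi\mid\sqrt t\,\xi+Z]\|^2$ satisfies \eqref{eq:qbound}, and $0\le q(t+1)-q(t)\le68\tr A^2$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:qbound} is the second moment of the best linear predictor of $\xi$. That predictor is an orthogonal projection of the posterior mean, which proves the lower bound.

For the upper bound, observe the process $u\xi+B_u$, with $B$ an independent Brownian motion. Let $b_u$ and $A_u$ be the posterior mean and covariance at time $u$. The stochastic localization equations (Eldan, 2013; Klartag and Lehec, 2022) are
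\[
db_u=A_u\,dW_u,\qquad dA_u=\sum_kH_k\,dW_{k,u}-A_u^2\,du .
\]
Here $W$ is a Brownian motion, and $(H_k)_{ij}$ is the third central moment of the posterior in coordinates $i,j,k$.

Fix $t>0$, and put $s=24t$ and $K_u=(I+sA_u)^{-1}$. Define
\[
\Psi_u=\tr(A_u^2K_u),\qquad G_u=\tr(A_uK_u)=\tr A_u-s\Psi_u=(d-\tr K_u)/s .
\]
By It\^o's formula, the drift of $G_u$ is
\[
-\tr(K_u^2A_u^2)-s\sum_k\tr(K_uH_kK_uH_kK_u).
\]

Evaluate it in an eigenbasis of $A_u$, with eigenvalues $x_i$, and put $r_i=(1+sx_i)^{-1}$. Write $(H_k)_{ij}=\sqrt{x_ix_jx_k}\,\tau_{ijk}$. The tensor $\tau$ is symmetric, and \eqref{eq:third}, applied to the standardized posterior, gives $\sum_{j,k}\tau_{ijk}^2\le8$ for each $i$. If $x_l$ is the largest of $x_i,x_j,x_k$, then
\[
r_i^2r_jx_ix_jx_k\le(r_ix_i)(r_jx_j)x_k\le r_l^2x_l^3,
\]
because $x/(1+sx)$ is increasing. Consequently,
\[
\sum_k\tr(K_uH_kK_uH_kK_u)=\sum_{i,j,k}r_i^2r_jx_ix_jx_k\tau_{ijk}^2\le24\sum_lr_l^2x_l^3 .
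\]
The drift of $G_u$ is thus at least $-24\sum_lr_l^2x_l^2(1+sx_l)=-24\Psi_u$.

Since $G_u$ is bounded, localization gives $EG_u\ge G_0-24\int_0^uE\Psi_v\,dv$. Put
\[
F(u)=\tr A-EG_u=q(u)+sE\Psi_u .
\]
Then $F(u)\le F(0)+t^{-1}\int_0^uF(v)\,dv$, and Gr\"onwall's lemma gives
\[
q(t)+sE\Psi_t\le e\,s\Psi_0\le66\sum_j\frac{t\lambda_j^2}{1+t\lambda_j}.
\]

Finally, $A_t\le I/t$ implies $\tr A_t^2\le25\Psi_t$. Hence $E\tr A_t^2\le25e\Psi_0\le68\tr A^2$ for every $t>0$. The last assertion follows from $q(t)=\int_0^tE\tr A_u^2\,du$.
\end{proof}

\subsection{Full Proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
Let $A^{(d)}$ be the covariance of $a^{(d)}$.

\textbf{(i) Zero error.}
Suppose that $h_d=\|A^{(d)}\|_\HS\to\infty$, and put $J=A^{(d)}/h_d$. Take $n=1$, and restrict $U,V$ to their first $d$ coordinates. The quadratic form $G=\langle Ja^{(d)},a^{(d)}\rangle$ has mean $h_d$, so $G\to\infty$ in probability by \eqref{eq:cw}.

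We have $0\le J\le I$ and $\|J\|_\HS=1$. Given $\mu$ and $Y$, the statistic $\langle JU,V\rangle$ therefore has mean $\sqrt2\,\sigma YG$ and variance at most $3G+1$. By Chebyshev's inequality, the $\pi$-average error of its sign tends to zero. Choose a subsequence of dimensions with summable average errors, and take the upper limit of the signs. The Borel--Cantelli lemma and Fubini's theorem prove (a).

\textbf{(ii) Concentration.}
From now on $\|A\|_\HS<\infty$. The numbers $q_d(t)$ increase with $d$, and the ordered eigenvalues of $A^{(d)}$ increase to those of $A$. Lemma \ref{lem:q} therefore gives \eqref{eq:qbound}. By monotone and dominated convergence, $q(t)\to\infty$ and $q(t)=o(t)$.

Fix $d$ and $t\ge1$, and write $a$ for $a^{(d)}$. Let $b$ be the posterior mean function, and put
\[
\ell(a)=E_Z\|b(\sqrt t\,a+Z)\| .
\]
By \eqref{eq:post}, $\ell$ is $1$-Lipschitz. Gaussian concentration gives, for each sign and every $x>0$,
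\begin{equation}\label{eq:gc}
\Pr\{\pm(\|b\|-\ell(a))>x\mid\mu\}\le e^{-tx^2/2}.
\end{equation}
The Gaussian Poincar\'e inequality and \eqref{eq:lv} give $\Var\|b\|\le1+C\|A\|_\HS$. Since $E\|b\|^2=q_d(t)$, Jensen's inequality yields
\begin{equation}\label{eq:conc}
E\big(\ell(a)-\sqrt{q_d(t)}\big)^2\le2\Var\|b\|\le2+C\|A\|_\HS,
\end{equation}
uniformly in $d$ and $t\ge1$. Below, $q$ denotes $q(2n)$, and $\eta>0$ is small and fixed.

\textbf{(iii) Upper bound.}
Take $t=2n$, and choose $d$ with $q_d(t)\ge q-1$. Let $\hat g_n$ be the sign of $\langle b(U),V\rangle$, using the first $d$ coordinates. Given $U$ and $\mu$, its error is $\Phi(-\sigma\langle b,a\rangle/\|b\|)$ whenever $b\ne0$.

By \eqref{eq:post}, the event $\langle b,a-b\rangle<-\eta\sqrt q\,\|b\|$ has joint probability at most $e^{-t\eta^2q/2}$. By Markov's inequality, its probability given $\mu$ is at most $e^{-t\eta^2q/4}$, outside a set of $\mu$ whose measure tends to zero. By \eqref{eq:conc}, we also have $\ell(a)\ge(1-\eta)\sqrt q$ outside such a set.

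For the remaining $\mu$, \eqref{eq:gc} shows that $\langle b,a\rangle/\|b\|\ge(1-3\eta)\sqrt q$ except with probability at most $2e^{-t\eta^2q/4}$. Hence
\[
R(\hat g_n,\mu)\le e^{-\sigma^2(1-3\eta)^2q/2}+2e^{-t\eta^2q/4}.
\]
Since $\sigma\to1$, $t\to\infty$ and $\eta$ is arbitrary, \eqref{eq:up} follows.

\textbf{(iv) Lower bound.}
We may let the classifier know $m$. By sufficiency, it is then a $[0,1]$-valued function $g$ of $U$ and $V=X_0-m$. Put $t=2n+1$ and $\varphi_0=\arcsin(t^{-1/2})$, and consider the laws
\[
(U,V)=(\sqrt t\cos\varphi\;a+Z,\ \sqrt t\sin\varphi\;a+Z'),\qquad|\varphi|\le\varphi_0 .
\]
The two labels correspond to $\varphi=\pm\varphi_0$.

Suppose that \eqref{eq:low} fails for some $\varepsilon\in(0,1)$. Along a subsequence, the set in \eqref{eq:low} then has measure at least $2\delta$ for a fixed $\delta>0$. By martingale convergence, we may replace $g$ by a $[0,1]$-valued function of the first $d$ coordinates, with $L^1$ distance at most $\delta e^{-q}$ under the sum of the two mixture laws at $\pm\varphi_0$.

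Let $B$ be the intersection of the set in \eqref{eq:low} with $\{\ell(a)\le(1+\eta)\sqrt q\}$. Lemma \ref{lem:q} gives $q_d(t)\le q+68\|A\|_\HS^2$. Thus $\pi(B)\ge\delta$ for large $n$, by \eqref{eq:conc}. The function $F(\varphi)=E_\varphi[g\mid B]$ satisfies
\begin{equation}\label{eq:ends}
F(-\varphi_0)+1-F(\varphi_0)\le\omega:=2e^{-(1+\varepsilon)q/2}+e^{-q}.
\end{equation}

Define $S=U\cos\varphi+V\sin\varphi$ and $S'=-U\sin\varphi+V\cos\varphi$. For every $\varphi$, the vector $S$ is $\sqrt t\,a$ plus standard Gaussian noise, and $S'$ is standard Gaussian and independent of $(\mu,S)$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:der}
F'(\varphi)=\sqrt t\,E_\varphi[g\langle a,S'\rangle\mid B]=\sqrt t\,E_\varphi[g\langle b_B,S'\rangle\mid B],
\end{equation}
where $b_B=E[a\mid S,B]$.

Let $p=\Pr(B\mid S)$. Applying \eqref{eq:ent} conditionally on $S$, together with \eqref{eq:post}, we obtain
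\[
\|b_B-b\|\le\sqrt{2\log(1/p)/t}.
\]
Also $\Pr(p\le e^{-x}\mid B)\le e^{-x}/\delta$ for every $x>0$. Put $\Lambda=(1+3\eta)\sqrt q$. These bounds and \eqref{eq:gc} give
\[
\Pr(\|b_B\|>\Lambda\mid B)\le\frac2\delta\,e^{-t\eta^2q/2},\qquad E[\|b_B\|^2\mid B]\le\frac{2q_d(t)+4}\delta .
\]

By the Cauchy--Schwarz inequality, the event $\|b_B\|>\Lambda$ contributes at most $e^{-q}$ in absolute value to the last expectation in \eqref{eq:der}, for large $n$. Given $B$, the variable $\langle b_B,S'\rangle\one\{\|b_B\|\le\Lambda\}$ is a mixture of centered normal variables with variance at most $\Lambda^2$. So \eqref{eq:ent} gives
\begin{equation}\label{eq:ode}
|F'|\le\sqrt t\,\big\{\Lambda F\sqrt{2\log(1/F)}+e^{-q}\big\},
\end{equation}
and the same bound holds with $1-F$ in place of $F$.

By symmetry, assume that $F(0)\ge1/2$. By \eqref{eq:ends}, there is a subinterval of $[-\varphi_0,0]$ on which $F$ passes from $\omega$ to $1/2$ while staying between these values. On that interval $F\ge e^{-q}$, so \eqref{eq:ode} bounds the absolute derivative of $\sqrt{2\log(1/F)}$ by $\sqrt t\,(\Lambda+1)$. Therefore
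\[
\sqrt{2\log(1/\omega)}\le\sqrt{2\log2}+\varphi_0\sqrt t\,(\Lambda+1).
\]
Divide by $\sqrt q$ and use $\varphi_0\sqrt t\to1$. We get $\sqrt{1+\varepsilon}\le1+3\eta$, which is false for small $\eta$. This proves \eqref{eq:low}.

Finally, \eqref{eq:low} with $\varepsilon=1$ implies that, for $\pi$-almost every $\mu$, we have $R(g_n,\mu)>e^{-q(2n)}$ for infinitely many $n$. Since $q(2n)=o(n)$, it follows that $\limsup_nn^{-1}\log R(g_n,\mu)=0$.
\end{proof}

\end{document}
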